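\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathbb M}
\newcommand{\Ha}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sys}{sys}
\DeclareMathOperator{\Area}{Area}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\len}{length}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Maps with prescribed singularities into general manifolds and the range of validity of the Brezis--Coron--Lieb formula}
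\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the least Dirichlet energy of maps from $\R^3$ into a closed simply connected manifold $N$, with $n$ prescribed topological singularities, to the least mass of a network with coefficients in $\pi_2(N)\neq0$ connecting them. Brezis, Coron and Lieb proved equality for the two-sphere. We show that this property characterizes the two-sphere: on every other $N$ it fails for some smooth metric. The worst ratio over all metrics then has order exactly $\log n$ if $\pi_2(N)$ is infinite, and is bounded if $\pi_2(N)$ is finite. For all targets, the energy controls the systole times the length of a Steiner forest, with a universal constant. For suitable metrics it equals the Gilbert--Steiner cost.
\end{abstract}

\section{Introduction}

A map from $\R^3$ to the round sphere $\Sp^2$ with point singularities of given degrees needs a definite amount of Dirichlet energy. Brezis, Coron and Lieb \cite{BCL} computed this amount: it is $8\pi$ times the length of a minimal connection of the singularities. Almgren, Browder and Lieb \cite{ABL} then recognized the minimal connection as the solution of a Plateau problem.

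Baldo, Le, Massaccesi and Orlandi \cite{BLMO} proposed to extend this correspondence to other targets, replacing the integers by a group attached to the target. They treated products of spheres, for which the Plateau problem becomes the Gilbert--Steiner problem by \cite{MM}. Their theorem concerns specially designed energies and assumes that a calibration exists. In this paper we work with the Dirichlet energy itself. We determine on which manifolds the correspondence holds for all metrics, and by how much it can fail on the others.

Let $d\ge3$, let $(N,g)$ be a closed, simply connected, smooth Riemannian manifold, and put $G=\pi_{d-1}(N)$. The group $G$ has a natural norm and a systole,
\[
\|\sigma\|=\inf\Big\{\int_{\Sp^{d-1}}|\nabla v|^{d-1}:\ v\text{ Lipschitz},\ [v]=\sigma\Big\},\qquad \sys(g)=\inf_{\sigma\ne0}\|\sigma\| .
\]
A \emph{datum} is a sum $S=\sum_{i=1}^n\sigma_i\delta_{P_i}$, where $n\ge2$, the points $P_i\in\R^d$ are distinct, and the \emph{charges} $\sigma_i\in G$ add up to zero. We write $P=\{P_1,\dots,P_n\}$. A smooth map $u:\R^d\setminus P\to N$ is \emph{admissible} if it is constant near infinity, has class $\sigma_i$ on small spheres around $P_i$, and has finite energy $\E(u)=\int_{\R^d}|\nabla u|^{d-1}$. The first problem is
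$$
E(S)=\inf\{\E(u):\ u\text{ admissible}\}.\leqno{(H)}
$$
The second is the Plateau problem
$$
M(S)=\inf\{\M(T):\ \partial T=S\},\leqno{(M)}
$$
where $T$ is a polyhedral $1$-chain with multiplicity $\theta$ in $G$ and $\M(T)=\int\|\theta\|\,d\Ha^1$. The dipole construction always gives $E(S)\le M(S)$. By the \emph{Brezis--Coron--Lieb formula} we mean the equality $E(S)=M(S)$.

Several results compare the two problems. For a fixed $(d-2)$-connected target one has $M(S)\le C(N,g)E(S)$, by the projection method of Pakzad and Rivi\`ere \cite{PR} and of Canevari and Orlandi \cite{CO1}; see \cite{CO2} for the singularities of maps into more general targets. Without the connectivity assumption a logarithm can be lost. This was discovered by Bethuel \cite{Be} for Hopf singularities in $\R^4$, and by Detaille and Van Schaftingen \cite{DVS1} for a target modelled on the skeleton of a torus. In the planar case, with a flat torus as target, Canevari and Le \cite{CL} identified the least energy with the least mass of \emph{normal} currents. They deduced that the calibration in \cite{BLMO} cannot be dropped for $d=2$. Their argument uses that a circle-valued map can be recovered from its pre-Jacobian, which has no counterpart for $d\ge3$. To our knowledge, it was not known whether the formula holds for the Dirichlet energy and every simply connected target.

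For $d=3$ and a manifold $N$ with $G=\pi_2(N)\neq0$, we define
\[
\Gamma_N(n)=\sup\Big\{\frac{M(S)}{E(S)}:\ g\text{ a smooth metric on }N,\ S\neq0\text{ a datum with at most $n$ points}\Big\}.
\]
Our main result is the following classification.

\begin{theorem}\label{thm1}
Let $d=3$ and $G\neq0$, and let $q\le\infty$ be the largest order of an element of $G$. If $N=\Sp^2$, then $\Gamma_N\equiv1$. For every other $N$:
\begin{enumerate}
\item[(i)] $\Gamma_N(46)\ge25/24$, and $\Gamma_N(3)=2/\sqrt3$ unless $G=\Z/2$;
\item[(ii)] with absolute constants $c,C>0$, and for all $n\ge2$,
\[
c\log\min\{n,q\}\le\Gamma_N(n)\le C\min\{\log n,|G|\}.
\]
\end{enumerate}
In particular, the formula holds for all metrics if and only if $N=\Sp^2$. For $N\neq\Sp^2$, the function $\Gamma_N$ is bounded if $G$ is finite and has order $\log n$ if $G$ is infinite.
\end{theorem}

For instance, on $\mathbb{CP}^2$ and on $\Sp^2\times\Sp^2$ the formula can fail with three singularities. The upper bounds come from the next theorem, which holds in all dimensions and with no further assumption on the target. A \emph{network} is a finite union of points and segments.

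\begin{theorem}\label{thm2}
For every $d\ge3$ there is a constant $C$, depending only on $d$, such that the following hold for every $(N,g)$ with $G\neq0$ and every datum $S$.
\begin{enumerate}
\item[(i)] For each admissible $u$ there is a network $F\supset P$, all of whose connected components have total charge zero, such that
\[
\sys(g)\,\Ha^1(F)\le C\,\E(u).
\]
\item[(ii)] $M(S)\le C\min\{\log n,|G|\}\,E(S)$.
\end{enumerate}
\end{theorem}

If no proper nonempty subfamily of the charges has sum zero, then $F$ is connected, and (i) bounds the length of the Steiner tree of $P$. Finally, the failure in Theorem \ref{thm1} depends on the metric.

\begin{theorem}\label{thm3}
Let $d=3$ and $\dim N\ge5$. Let $\tau_1,\dots,\tau_k$ generate $G$ and let $a_1,\dots,a_k>0$. There is a smooth metric on $N$ for which
\begin{equation}\label{word}
\|\sigma\|=\min\Big\{\sum_ja_j|m_j|:\ m_j\in\Z,\ \sigma=\sum_jm_j\tau_j\Big\}
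\end{equation}
and $E(S)=M(S)$ for every datum $S$.
\end{theorem}

\begin{remark}
Take $N=\Sp^2\times\Sp^3$, so that $G=\Z$. Given $\alpha\in[0,1]$, take $\tau_j=j$ and $a_j=j^\alpha$ for $1\le j\le n-1$. Then $\|m\|\ge|m|^\alpha$ for $m\neq0$, with equality if $|m|\le n-1$. For $n-1$ unit sources and one sink, $(M)$ is therefore the Gilbert--Steiner problem with exponent $\alpha$. So in $\R^3$ the Gilbert--Steiner cost is a least Dirichlet energy for every position of the points, whether or not a calibration exists.
\end{remark}

\begin{remark}
The counterexamples use \emph{half bubbles}. A dipole carries a whole sphere along a segment. If the target has a thin neck, a map can instead carry a disc bounded by the neck along each side of a closed polygon, at half the price. In network design this is the familiar half-integral solution of the cut relaxation (see \cite{GW}). We realize it inside any given manifold by metrics that are very large away from a subcomplex, a device also used in systolic geometry \cite{BK}. For the logarithmic lower bound we apply the same construction to the lattices of singularities of \cite{Be,DVS1}.

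Thin necks are also the difficulty in Theorem \ref{thm2}. A surface of positive genus may enclose a nonzero charge and carry almost no energy, so one cannot slice by level sets of distance functions. We slice only by star-shaped surfaces, chosen to avoid the places where the energy concentrates. Their construction is related to Lipschitz percolation \cite{DDGHS} and to the width functions of \cite{ACP}.
\end{remark}

Section \ref{sec2} collects the standard tools. Section \ref{sec3} contains the lower bounds for the energy. In Section \ref{sec4} we construct the metrics and work out three examples. The theorems are proved in Section \ref{sec5}.

\section{Preliminaries and notations}\label{sec2}

\subsection{Charges, chains and dipoles}

Since $N$ is simply connected, free homotopy classes of maps $\Sp^{d-1}\to N$ are elements of $G$. The function $\|\cdot\|$ is symmetric and subadditive, and $\sys(g)>0$; it is the topological energy of \cite{DVS2}. For $A\subset\R^d$ we put $S(A)=\sum_{P_i\in A}\sigma_i$. If $\partial T=S$ and $A$ is an open set with $S(A)\neq0$, then $\spt T$ meets $\partial A$.

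The infimum $E(S)$ does not change if we allow maps that are only locally Lipschitz in $\R^d\setminus P$: mollify with a variable radius and project to $N$. Nor does it change if we require $u$ to be $0$-homogeneous near each $P_i$, since $r\int_{\partial B(P_i,r)}|\nabla u|^{d-1}\to0$ along some sequence $r\to0$. A $0$-homogeneous singularity with zero charge can be removed at cost $O(r)$, by inserting a rescaled null-homotopy in a ball of radius $r$. Thus points with zero charge may be added to a datum or deleted from it.

\begin{lemma}\label{dipole}
$E(S)\le M(S)$.
\end{lemma}

\begin{proof}
This is the construction of \cite{BCL}. Write a chain $T$ with $\partial T=S$ as a sum of segments meeting only at endpoints. Consider one of them, say $\{0\}\times[0,l]$, with multiplicity $\theta$. The energy on $\Sp^{d-1}$ is conformally invariant and points have zero capacity. So $\theta$ has a Lipschitz representative $v:\R^{d-1}\to N$, equal to a fixed base point outside the unit ball, with energy at most $\|\theta\|+\beta$. Put $u(x',t)=v(x'/(\beta\min\{t,l-t\}))$ on the corresponding double cone. Its energy is at most $(1+\beta^2)^{(d-1)/2}(\|\theta\|+\beta)\,l$.

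For small $\beta$ the cones are disjoint, and we extend $u$ by the base point. With the appropriate orientations, its charges are the coefficients of $\partial T$. Let $\beta\to0$.
\end{proof}

\begin{lemma}\label{star}
Let $u$ be admissible. Let $R\subset B(z,Kr)$ be an open set which is star-shaped with respect to every point of $B(z,r)$, and assume $\partial R\cap P=\emptyset$. Then
\[
\|S(R)\|\le C(d,K)\int_{\partial R}|\nabla u|^{d-1}\,d\Ha^{d-1}.
\]
If $R$ is a ball, the constant can be taken equal to $1$.
\end{lemma}

\begin{proof}
We have $\partial R=\{z+\varrho(\omega)\omega:\omega\in\Sp^{d-1}\}$, where $r\le\varrho\le Kr$ and $\varrho$ is $C(K)r$-Lipschitz. The map $\omega\mapsto u(z+\varrho(\omega)\omega)$ represents $S(R)$. The claim follows by a change of variables.
\end{proof}

\subsection{Two-dimensional polyhedra in a manifold}

For $d=3$ we identify $G$ with $H_2(N;\Z)$. If $v$ is a Lipschitz map from a surface and $g$ is a positive semidefinite symmetric tensor, $\Area_g(v)$ denotes the area counted with multiplicity. It is monotone in $g$, and $2\Area_g(v)\le\int|\nabla v|_g^2$.

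Fix a smooth triangulation of $N$, with $k$-skeleton $N^{(k)}$, and an auxiliary metric $h$. We use two classical facts.
\begin{itemize}
\item[(GP)] \emph{General position} \cite[Chapter 5]{RS}. Let $\dim N\ge4$ and let $X$ be a compact $2$-dimensional polyhedron. Every map $X\to N$ is homotopic to a piecewise linear map under which only finitely many points share their image with another point.
\item[(FF)] \emph{Federer--Fleming projection} \cite{FF}. Every Lipschitz map $v:\Sp^2\to N$ is homotopic to a Lipschitz map $v':\Sp^2\to N^{(2)}$ which equals $v$ on $v^{-1}(N^{(2)})$. On the complement of this set, $\Area_h(v')\le C\Area_h(v)$, where $C$ depends only on $h$ and on the triangulation.
\end{itemize}
The map $v'$ is obtained by radial projections, from centres chosen by averaging, in the simplices of dimension at least $3$.

\section{Steiner networks and lower bounds for the energy}\label{sec3}

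In this section $d\ge3$, the map $u$ is admissible, and $C$ depends only on $d$.

\begin{prop}\label{forest}
Let $H$ be a subgroup of $G$, and let $w>0$ be such that $\|\sigma\|\ge w$ for all $\sigma\notin H$. There is a network $F\supset P$ such that $w\,\Ha^1(F)\le C\,\E(u)$ and $S(K)\in H$ for every connected component $K$ of $F$.
\end{prop}

\begin{proof}
Put $f=|\nabla u|^{d-1}/w$ and $I=\int f$. We may assume $I>0$. Fix a power of two $\ell_0\le I/n$. In this proof a \emph{cube} is a closed dyadic cube $Q$ with side $\ell(Q)\ge\ell_0$, and $tQ$ is its concentric dilate. Set
\[
\eps=\frac1{20},\qquad\kappa=\frac{\eps}{\sqrt d+1},\qquad\Lambda=\frac4\kappa .
\]
A constant $\eta=\eta(d)>0$ will be chosen in Step 3.

\medskip\noindent\textbf{Step 1. Obstacles.}
We mark cubes by induction on their side, starting from $\ell_0$. A cube $Q$ is marked if the integral of $f$ over
\[
3Q\setminus\bigcup\{3Q':\ Q'\text{ marked},\ \ell(Q')<\ell(Q)\}
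\]
exceeds $\eta\,\ell(Q)$. In that case $3Q$ is called an \emph{obstacle}. For marked cubes of different sides the displayed sets are disjoint. For cubes of equal side they overlap at most $3^d$ times almost everywhere. Hence
\begin{equation}\label{obst}
\sum_{O\text{ obstacle}}\diam O\le CI/\eta ,
\end{equation}
and there are finitely many obstacles. Let $\mathcal O(Q)$ be the family of obstacles $3Q'$ with $\ell(Q')\le\ell(Q)$ which meet $3Q$. They are contained in $9Q$. For every cube $Q$, marked or not,
\begin{equation}\label{rest}
\int_{3Q\setminus\bigcup\mathcal O(Q)}f\le\eta\,\ell(Q).
\end{equation}
We call $Q$ \emph{rich} if there is a polygonal curve $\gamma\subset3Q$ with
\begin{equation}\label{rich}
\ell(Q)+\len(\gamma)\le\Lambda\sum\{\diam O:\ O\in\mathcal O(Q),\ O\cap\gamma\ne\emptyset\}.
\end{equation}
There are finitely many rich cubes.

\medskip\noindent\textbf{Step 2. Surfaces avoiding the obstacles.}
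Suppose that $Q$ is not rich, and write $\ell=\ell(Q)$ and $\rho=\dist(\cdot,Q)$. We construct an open set $R_Q$, star-shaped with respect to every point of $\{\rho\le\eps\ell\}$, such that
\begin{equation}\label{RQ}
Q\subset R_Q\subset\{\rho<3\eps\ell\},\qquad\partial R_Q\cap P=\emptyset,\qquad\int_{\partial R_Q}f\,d\Ha^{d-1}\le4\eta/\kappa .
\end{equation}

Let $D=\{\rho\le3\eps\ell\}$, a convex subset of $3Q$. For $x,y\in D$ put $c(x,y)=0$ if both points lie in a common obstacle of $\mathcal O(Q)$. Otherwise put
\[
c(x,y)=\big(\rho(y)-\rho(x)+\kappa|y-x|\big)^+ .
\]
Let $\varphi(x)$ be the infimum of $\sum_{i=1}^mc(x_{i-1},x_i)$ over all finite sequences in $D$ with $\rho(x_0)\le2\eps\ell$ and $x_m=x$. Then $\varphi(y)\le\varphi(x)+c(x,y)$. So $\varphi$ is $2$-Lipschitz and is constant on $O\cap D$ for each $O\in\mathcal O(Q)$. It vanishes on $\{\rho\le2\eps\ell\}$.

Let $\rho(z)\le\eps\ell$, $x\in D$ and $y=x+s(z-x)$ with $s\in[0,1]$. If $\rho(x)\le2\eps\ell$, then $\varphi(y)=0$, because $\rho$ is convex. Otherwise convexity gives
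\[
\rho(y)\le\rho(x)-s\eps\ell\le\rho(x)-\kappa|y-x|,
\]
so $c(x,y)=0$. In both cases $\varphi(y)\le\varphi(x)$. The sublevel sets of $\varphi$ are therefore star-shaped with respect to $z$.

Next consider a sequence as above which ends on $\partial D$. If two of its steps lie in the same obstacle of $\mathcal O(Q)$, we replace them, and all the steps between them, by a single step of cost zero. So we may assume that each such obstacle contains at most one step. For a step in $O$ we have $\rho(y)-\rho(x)+\kappa|y-x|\le2\diam O$. Let $l$ be the length of the polygon through the sequence. Since \eqref{rich} fails for this polygon,
\[
\sum_ic(x_{i-1},x_i)\ge\eps\ell+\kappa l-\frac2\Lambda(\ell+l)\ge\frac{\kappa\ell}2 .
\]
Thus $\varphi\ge\kappa\ell/2$ on $\partial D$. By the coarea formula and \eqref{rest},
\[
\int_0^{\kappa\ell/2}\int_{\{\varphi=t\}}f\,d\Ha^{d-1}\,dt\le\int_Df|\nabla\varphi|\le2\eta\ell .
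\]
Hence $R_Q=\{\varphi<t\}$ satisfies \eqref{RQ} for a suitable $t\in(0,\kappa\ell/2)\setminus\varphi(P\cap D)$.

\medskip\noindent\textbf{Step 3. Charges of Boolean combinations.}
Let $Q_1,\dots,Q_m$ be distinct cubes which are not rich and have side $\ell$ or $2\ell$. Assume that $R=\bigcap_jR_{Q_j}$ is nonempty. The mutual distances of the cubes are less than $12\eps\ell<\ell$, so they meet pairwise. Being products of intervals, they have a common point $z$. In particular $m\le2^{d+1}$.

The set $R$ is star-shaped with respect to $B(z,\eps\ell)$, has diameter at most $4\sqrt d\,\ell$, and satisfies $\partial R\subset\bigcup_j\partial R_{Q_j}$. Lemma \ref{star} and \eqref{RQ} give $\|S(R)\|\le C\eta w$. We fix $\eta$ so that $C\eta<1$. Then $S(R)\in H$. By inclusion and exclusion,
\begin{equation}\label{bool}
S(U\setminus U')\in H
\end{equation}
whenever $U$ and $U'$ are finite unions of sets $R_Q$ with $\ell(Q)\in\{\ell,2\ell\}$.

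\medskip\noindent\textbf{Step 4. The network.}
We go through the rich cubes in order of nonincreasing side. If $9Q$ meets a curve already chosen, we skip $Q$. Otherwise we choose a curve $\gamma$ as in \eqref{rich} and give it the \emph{range} $r(\gamma)=\ell(Q)$. An obstacle counted in \eqref{rich} for this curve lies in $9Q$, so it meets no earlier curve. No obstacle is therefore counted twice.

We add the points $P_i$ to the list, as constant curves of range $\ell_0$. By \eqref{obst},
\begin{equation}\label{total}
\sum_\gamma\big(r(\gamma)+\len(\gamma)\big)\le CI .
\end{equation}
Call two curves adjacent if $\dist(\gamma,\gamma')\le24\sqrt d\min\{r(\gamma),r(\gamma')\}$, and call the components of this finite graph \emph{clusters}. In each cluster choose a rooted spanning tree. Join every curve $\gamma$ other than the root to its parent by a segment of length at most $24\sqrt d\,r(\gamma)$. Let $F$ be the union of all curves and segments. Then $\Ha^1(F)\le CI$ by \eqref{total}.

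Each cluster lies in one component of $F$. It remains to prove that the total charge of the points $P_i$ belonging to a cluster $\K$ lies in $H$.

\medskip\noindent\textbf{Step 5. The charge of a cluster.}
We say that $Q$ is \emph{attached} to $\gamma$ if $9Q\cap\gamma\ne\emptyset$ and $\ell(Q)\le r(\gamma)$. A cube attached to no curve is \emph{free}. By Step 4, free cubes are not rich. For dyadic $\ell\ge\ell_0$ put
\[
Z_\ell=\R^d\setminus\bigcup\{R_Q:\ Q\text{ free},\ \ell(Q)=\ell\}.
\]
This set is covered by the attached cubes of side $\ell$. Let $Z_\ell^\K$ be the part of $Z_\ell$ covered by those attached to curves of $\K$.

A point of a cube $Q$ attached to $\gamma$ is within $5\sqrt d\,\ell(Q)$ of $\gamma$. So for $s,t\in\{\ell,2\ell\}$ the definition of adjacency gives
\begin{equation}\label{sep}
x\in Z_s^\K,\quad y\in Z_t,\quad|x-y|\le4\sqrt d\,\ell\quad\Longrightarrow\quad y\in Z_t^\K .
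\end{equation}
For the same reason, the sets $Z_\ell^\K$ of different clusters are disjoint.

Let $\{s,t\}=\{\ell,2\ell\}$. Let $U$ be the union of the finitely many sets $R_Q$, with $Q$ free of side $t$, which meet $Z_s^\K$. Each has diameter at most $4\sqrt d\,\ell$. By \eqref{sep},
\[
Z_s^\K\setminus Z_t^\K=Z_s^\K\setminus Z_t=Z_s^\K\cap U=Z_s\cap U .
\]
The last set has the form considered in \eqref{bool}, so its charge lies in $H$. Using both choices of $(s,t)$, we find that $S(Z_\ell^\K)-S(Z_{2\ell}^\K)\in H$. For large $\ell$ all cubes are free and $Z_\ell$ is empty. Hence $S(Z_{\ell_0}^\K)\in H$.

Finally, every cube $Q$ of side $\ell_0$ with $P_i\in9Q$ is attached to the constant curve $P_i$. So $P\subset Z_{\ell_0}$, and $P_i\in Z_{\ell_0}^\K$ exactly when the constant curve $P_i$ belongs to $\K$. Thus $S(Z_{\ell_0}^\K)$ is the total charge of $\K$.
\end{proof}

The second estimate uses shifted grids which stay away from the singular points.

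\begin{prop}\label{log}
$M(S)\le C(\log n)\,\E(u)$.
\end{prop}

\begin{proof}
For $k\in\Z$, let $f_k=|\nabla u|^{d-1}$ on the set $\{2^k/(32n)\le\dist(\cdot,P)\le\sqrt d\,2^k\}$, and $f_k=0$ elsewhere. Then $\sum_k\int f_k\le C(\log n)\E(u)$.

Fix $k_0\in\Z$ and put $a_{k_0-1}=0$. For $k\ge k_0$ we choose successively $a_k\in a_{k-1}+2^k[\frac18,\frac38]^d$ so that the union $\Sigma_k$ of the hyperplanes $\{x_i\in a_{k,i}+2^k\Z\}$, $1\le i\le d$, satisfies
\[
\dist(\Sigma_k,P)\ge\frac{2^k}{32n},\qquad\int_{\Sigma_k}f_k\,d\Ha^{d-1}\le8d\,2^{-k}\int f_k .
\]
This is possible one coordinate at a time. In an interval of length $2^k/4$, the first condition excludes a set of measure at most $2^k/16$. The second excludes a set of measure at most $2^k/8$, by Fubini's theorem.

Let $S_k=\sum_QS(Q)\delta_{c_Q}$, where $Q$ runs over the open cubes cut out by $\Sigma_k$ and $c_Q$ is the centre of $Q$. For $k>k_0$ we have $S_{k-1}-S_k=\partial T_k$, where
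\[
T_k=\sum_{Q,Q'}S(Q\cap Q')\,[c_{Q'},c_Q]
\]
and $Q$, $Q'$ run over the grids $k-1$ and $k$ respectively. By the choice of $a_k$, the sides of a nonempty box $Q\cap Q'$ lie between $2^{k-3}$ and $2^{k-1}$. If the box contains a point of $P$, then $|\nabla u|^{d-1}$ equals $f_{k-1}$ on its faces in $\Sigma_{k-1}$, and $f_k$ on its faces in $\Sigma_k$. Lemma \ref{star} gives $\M(T_k)\le C\int(f_{k-1}+f_k)$.

For large $k$ the set $P$ lies in a single cube, so $S_k=0$. Moreover $S-S_{k_0}$ bounds a chain of mass at most $\sqrt d\,2^{k_0}\sum_i\|\sigma_i\|$. We sum over $k$ and let $k_0\to-\infty$.
\end{proof}

\section{Metrics adapted to a graph}\label{sec4}

In this section $d=3$ and $\nu=\dim N\ge4$. Initially $N$ carries only the auxiliary metric $h$.

\begin{definition}
A segment $e=[P_i,P_j]$ is \emph{short} if its midpoint is strictly closer to $P_i$ and $P_j$ than to the other points of $P$. A \emph{short graph} $L$ is the union of $P$ and of a family of short segments, its edges.
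\end{definition}

The next proposition places a disc of unit area across each edge. It also says that the norm of a class can be estimated by counting these discs.

\begin{prop}\label{metric}
Let $S$ be a datum, $L$ a short graph on its points, and $A,\eps>0$. There is a smooth metric $g$ on $N$ such that
\begin{equation}\label{cheap}
E(S)\le2\Ha^1(L)+\eps
\end{equation}
and the following holds. For each $\tau\in G$ with $\|\tau\|\le A$ there are integers $k_1,\dots,k_n$ and integers $n_e\ge0$, indexed by the edges, such that:
\begin{enumerate}
\item[(i)] $\tau=\sum_ik_i\sigma_i$ and $2\sum_en_e\le\|\tau\|+\eps$;
\item[(ii)] $n_e\ge|k_i-k_j|$ and $n_e\equiv k_i-k_j\pmod 2$ for $e=[P_i,P_j]$;
\item[(iii)] if $\pi_2(\Sp^3\setminus L)=0$, where $\Sp^3=\R^3\cup\{\infty\}$, and all $n_e$ vanish, then $\tau=0$.
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{Step 1. The map.}
Let $Q_0$ be a cube containing $P$ in its interior. Let $V_i$ be the Voronoi cell of $P_i$ intersected with $Q_0$. Collapsing $\partial Q_0$ to a point, we obtain a $3$-sphere $\Sigma=Q_0/\partial Q_0$ and a subset
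\[
X=\Big(\bigcup_i\partial V_i\Big)\Big/\partial Q_0 .
\]
We regard $X$ as a compact $2$-dimensional polyhedron. A thin regular neighbourhood of $\partial Q_0$ becomes a cone, and the quotient map is Lipschitz and is the identity outside that neighbourhood.

Radial projection from $P_i$ in each $V_i$ defines a map $p:\R^3\setminus P\to X$. It is constant outside $Q_0$ and satisfies $|\nabla p|\le C/\dist(\cdot,P)$. It induces a deformation retraction of $\Sigma\setminus P$ onto $X$. Thus $X$ has the homotopy type of a wedge of $n-1$ two-spheres. The group $H_2(X)$ is generated by the classes $\xi_i=[\partial V_i]$, with the single relation $\sum_i\xi_i=0$. So there is a map $\iota:X\to N$ with $\iota_*\xi_i=\sigma_i$.

We choose $\iota$ as in (GP). After subdivision, $\iota$ is simplicial and $Y=\iota(X)$ is a full subcomplex of $N$. The map $u=\iota\circ p$ is locally Lipschitz off $P$, is constant near infinity, has charges $\sigma_i$, and has finite $h$-energy.

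\medskip\noindent\textbf{Step 2. The metric.}
The midpoint of an edge $e=[P_i,P_j]$ lies in the relative interior of the face $V_i\cap V_j$. Choose a small open disc $D_e$ in this face, near the midpoint, whose closure lies in the interior of a triangle of $X$ and contains no multiple point of $\iota$. Let $z$ be the Euclidean coordinate on the face, centred at the midpoint.

The restriction of $\iota$ to $D_e$ is a smooth embedding. It extends to a chart $U_e\cong D_e\times B^{\nu-2}$ of $N$, with coordinates $(z,y)$, such that $\iota(z)=(z,0)$ and $N^{(2)}\cap U_e=D_e\times\{0\}$. We take these charts disjoint. Choose $b_e\in C_c^\infty(D_e)$ with $b_e\ge0$ and $\int b_e=1$. Choose $\chi\in C_c^\infty(B^{\nu-2})$, nonnegative and equal to $1$ near $0$. Choose a smooth function $\omega\ge0$ on $N$ whose zero set is $Y$. For $\mu,\lambda>0$ define
\[
g_0=\sum_e\chi(y)\,b_e(z)\,|dz|^2,\qquad g=g_0+(\mu+\lambda\omega)\,h .
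\]

The $g_0$-energy of $u$ is carried by the double cones $p^{-1}(D_e)$. Take coordinates in which $P_i=0$ and the face lies in $\{x_3=a\}$, where $a=|e|/2$. On the cone with vertex $P_i$ we have $p(x)=ax'/x_3$, and the energy there is
\[
\int_0^a\int_{D_e}b_e(z)\Big(2+\frac{|z|^2}{a^2}\Big)\,dz\,dx_3=|e|+O\Big(\sup_{D_e}|z|^2\Big).
\]
The other cone gives the same amount, and $\omega\circ u=0$. We choose the discs close enough to the midpoints, and then $\mu$ small enough. Then \eqref{cheap} holds for every $\lambda$. We also take the discs so close that bending each edge through any point of $D_e$ produces a graph ambient isotopic to $L$. Only $\lambda$ remains to be chosen.

\medskip\noindent\textbf{Step 3. A retraction.}
There are a Lipschitz map $r:N\to N$, homotopic to the identity, and an open set $W\supset Y$ such that
\begin{equation}\label{retr}
r(W)\subset Y,\qquad r^*g_0\le g_0\ \text{ on }W .
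\end{equation}
To see this, let $B_e=\spt b_e\times\{0\}$. Choose $\zeta_e\in C_c^\infty(U_e;[0,1])$ equal to $1$ on an open neighbourhood $W_e\subset\{\chi=1\}$ of $B_e$. Let $r_1(z,y)=(z,(1-\zeta_e)y)$ in $U_e$, and let $r_1$ be the identity elsewhere. Since $Y$ is full, moving along the lines which join $Y$ to the complementary subcomplex gives a Lipschitz map $r_2$, homotopic to the identity, which retracts a neighbourhood of $Y$ onto $Y$.

Put $r=r_2\circ r_1$. This map fixes $Y$, so the compact set $r^{-1}(\bigcup B_e)\setminus\bigcup W_e$ is disjoint from $Y$. Choose $W$ disjoint from that set and with $r(W)\subset Y$. On $W_e$ we have $r(z,y)=(z,0)$ and $r^*g_0=g_0$. Any other point of $W$ is sent to a point where $g_0$ vanishes. This proves \eqref{retr}.

\medskip\noindent\textbf{Step 4. Spheres of bounded energy.}
Let $\|\tau\|\le A$, and let $v_0$ represent $\tau$ with $2\Area_g(v_0)\le\|\tau\|+\eps/2$. In this step $C$ is independent of $\lambda$ and $\tau$. On $\Omega=v_0^{-1}(N\setminus W)$ the $h$-area of $v_0$ is at most $C/\lambda$.

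Applying (FF) to $r\circ v_0$ gives a representative $v_1:\Sp^2\to N^{(2)}$. It equals $r\circ v_0$ outside $\Omega$, and its $h$-area on $\Omega$ is at most $C/\lambda$. By the area formula and \eqref{retr},
\[
\sum_e\int_{D_e}b_e(z)\,\#v_1^{-1}(\iota(z))\,dz=\Area_{g_0}(v_1)\le\Area_g(v_0)+\frac C\lambda .
\]
For almost every $z$, the map $v_1$ has an invertible differential at each preimage of $\iota(z)$. Choose such a point $z_e\in D_e$ for which $n_e=\#v_1^{-1}(\iota(z_e))$ does not exceed its mean with respect to $b_e\,dz$. For large $\lambda$ we obtain $2\sum_en_e\le\|\tau\|+\eps$.

Only points of $\Omega$ can be mapped outside $Y$. So for large $\lambda$ the map $v_1$ omits an interior point of every triangle not contained in $Y$. Projecting radially from these points, we obtain a representative
\[
v:\Sp^2\to Y^+:=Y\cup N^{(1)} .
\]
The point $\iota(z_e)$ still has $n_e$ preimages, each with local degree $\pm1$.

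\medskip\noindent\textbf{Step 5. The class of $v$.}
The space $Y^+$ is obtained from $X$ by identifying finitely many points and attaching a finite graph. Hence $\iota_*:H_2(X)\to H_2(Y^+)$ is an isomorphism, and $v_*[\Sp^2]=\sum_ik_i\,\iota_*\xi_i$ for some integers $k_i$. This proves (i). The degree of $v$ over $\iota(z_e)$ is $\pm(k_i-k_j)$, and it is a sum of $n_e$ signs. This proves (ii).

Under the assumptions of (iii), $v$ takes values in $Y^+$ with the points $\iota(z_e)$ removed. Let $X_0$ be $X$ with the points $z_e$ removed. It is connected, and the punctured $Y^+$ is homotopy equivalent to a wedge of $X_0$ and some circles. Passing to the universal cover shows that $\pi_2$ of this wedge is generated by the translates of $\pi_2(X_0)$ under the fundamental group. Since $N$ is simply connected, $\tau\in\iota_*\pi_2(X_0)$.

Let $L'$ be the graph obtained by bending each edge $e$ through $z_e$. Then $X_0\subset\Sigma\setminus L'$, and $\iota|_{X_0}$ is the restriction of $\iota\circ p:\Sigma\setminus L'\to N$. But $\pi_2(\Sigma\setminus L')\cong\pi_2(\Sp^3\setminus L)=0$. Hence $\tau=0$.
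\end{proof}

Suppose that $L$ is a disjoint union of closed polygons and that $\pi_2(\Sp^3\setminus L)=0$. By (ii), the sum of the $n_e$ along each polygon is even. By (iii), a nonzero class with $\|\tau\|\le A$ then has $\sum_en_e\ge2$. Taking $A=4$, we obtain metrics with
\begin{equation}\label{half}
\sys(g)\ge4-\eps,\qquad E(S)\le2\Ha^1(L)+\eps .
\end{equation}
So the map pays about half the systole per unit length of $L$, while a chain pays at least the whole systole per unit length of its support.

\begin{example}[A triangle]\label{ex1}
If $|G|\ge3$, there are three nonzero charges with sum zero. Place them at the vertices of an equilateral triangle of side $1$, and let $L$ be its boundary. This is a short graph, and $\Sp^3\setminus L$ is homotopy equivalent to a circle.

If $\partial T=S$, then one component of $\spt T$ contains all three points, so it has length at least $\sqrt3$. By \eqref{half}, $M(S)/E(S)\ge(4-\eps)\sqrt3/(6+\eps)$. Hence $\Gamma_N(3)\ge2/\sqrt3$.
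\end{example}

\begin{example}[Two linked squares]\label{ex2}
Let $\sigma\neq0$ be any element of $G$. Let $L_1$ and $L_2$ be the boundaries of the squares
\[
[0,6]\times[-3,3]\times\{0\}\qquad\text{and}\qquad[3,9]\times\{0\}\times[-3,3].
\]
They are at distance $3$ and form a Hopf link $L$, so $\Sp^3\setminus L$ is homotopy equivalent to a torus. Let $P=L\cap\Z^3$. Then $L$ is a short graph of length $48$. Among the $24$ points of $L_1$, give charge $\sigma$ to twelve, $-\sigma$ to eleven, and $0$ to one. Use the opposite charges on $L_2$.

Let $\partial T=S$. Then $\spt T$ meets every sphere of radius less than $1/2$ around each of the $46$ charged points. Since $S(L_1)=\sigma$, it also meets $\{\dist(\cdot,L_1)=t\}$ for $1/2<t<5/2$. These surfaces sweep out disjoint regions, so $\Ha^1(\spt T)\ge23+2$. By \eqref{half}, $M(S)/E(S)\ge25(4-\eps)/(96+\eps)$. Deleting the two uncharged points gives $\Gamma_N(46)\ge25/24$.
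\end{example}

\begin{example}[A lattice]\label{ex3}
Let $q$ be as in Theorem \ref{thm1}, with the convention $\Z/\infty=\Z$. Since $G$ is finitely generated, there are $\sigma\in G$ and a homomorphism $\psi:G\to\Z/q$ with $\psi(\sigma)=1$. We write $|\psi(\tau)|$ for the least absolute value of a representative.

Let $m\ge4$ be a power of two with $2m^3\le q$. Let $P=\{1,\dots,2m\}\times\{1,\dots,m\}^2$, with charge $\sigma$ where $x_1\le m$ and $-\sigma$ elsewhere. Let $L$ consist of all unit segments between points of $P$. Proposition \ref{metric} with $A=m^2$ and $\eps=1$ gives a metric with $E(S)\le13m^3$. We claim that, with an absolute constant $c>0$,
\begin{equation}\label{iso}
\|\tau\|\ge c\min\{|\psi(\tau)|,m^3\}^{2/3}\qquad\text{for all }\tau\in G .
\end{equation}
We may assume $\|\tau\|\le A$. Since $\sum_en_e$ is an integer, (i) gives $\sum_en_e\le\|\tau\|$. Adding the same integer to all $k_i$, we arrange that $0$ is a median of the $k_i$. Consider the function equal to $k_i$ on the unit cube centred at $P_i$. The Sobolev--Poincar\'e inequality for $BV$ functions on a box is scale invariant, and gives
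\[
|\psi(\tau)|\le\sum_i|k_i|\le\sum_i|k_i|^{3/2}\le C\Big(\sum_en_e\Big)^{3/2}\le C\|\tau\|^{3/2}.
\]
This proves \eqref{iso}.

Now let $\partial T=S$, let $\theta$ be the multiplicity of $T$, and put $\vartheta=|\psi(\theta)|$. The exponent $2/3$ is critical for irrigation in $\R^3$, so a logarithm appears, as in \cite{Be,DVS1}. For $s=4,8,\dots,m$, divide $[\frac12,m+\frac12]^3$ into cubes of side $s$. For each of them and for $0<t<s/4$, the concentric cube of side $s-2t$ contains between $s^3/8$ and $s^3\le q/2$ points of $P$, all with charge $\sigma$.

For almost every $t$, the total charge of this smaller cube is a signed sum of the multiplicities of the segments crossing its boundary. Hence the sum of $\min\{\vartheta,s^3\}$ over the crossings is at least $s^3/8$. Integrating in $t$ and summing over the cubes, we get
\[
\frac1s\int_{\spt T}\min\{\vartheta,s^3\}\,d\Ha^1\ge\frac{m^3}{32}.
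\]
We now sum over $s$. Since $\sum_ss^{-1}\min\{\vartheta,s^3\}\le4\min\{\vartheta,m^3\}^{2/3}$, inequality \eqref{iso} yields $\M(T)\ge c\,m^3\log m$. Therefore $\Gamma_N(2m^3)\ge c\log m$, with an absolute constant $c>0$.
\end{example}

\section{Proof of the main results}\label{sec5}

\begin{proof}[Proof of Theorem \ref{thm2}]
Part (i) is Proposition \ref{forest} with $H=0$. The logarithmic bound in (ii) is Proposition \ref{log}. It remains to prove the bound by $|G|$ when $G$ is finite.

Put $H_0=0$. If $H_{j-1}\ne G$, let $\tau_j$ be an element of least norm $w_j$ outside $H_{j-1}$, and put $H_j=H_{j-1}+\Z\tau_j$. The process ends with $H_m=G$. We have $w_1\le\dots\le w_m$ and $|H_j|\le2^{j-m}|G|$. Each element of $H_j$ is a sum of fewer than $|H_j|$ terms from $\{\pm\tau_1,\dots,\pm\tau_j\}$, so its norm is at most $|H_j|w_j$.

Let $u$ be admissible. Let $F_j$ be the network of Proposition \ref{forest} for $H_{j-1}$ and $w_j$, and put $F^j=F_j\cup\dots\cup F_m$. Every component $K$ of $F^j$ has $S(K)\in H_{j-1}$, and
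\[
w_j\Ha^1(F^j)\le C(m-j+1)\,\E(u).
\]

We construct chains $T_m,\dots,T_1$, where $T_j$ is supported in $F^j$ and has coefficients in $H_j$. Suppose that $S_j=S-\partial(T_{j+1}+\dots+T_m)$ has coefficients in $H_j$, which is true for $j=m$. Then $S_j$ is supported in $F^j$, and $S_j(K)=S(K)\in H_{j-1}$ for every component $K$ of $F^j$. Moving all the charges of $S_j$ in $K$ to one point of $K$, along paths in $K$, defines $T_j$. The resulting $S_{j-1}$ has coefficients in $H_{j-1}$. At the end $S_0=0$, and so
\[
M(S)\le\sum_{j=1}^m|H_j|w_j\Ha^1(F^j)\le C|G|\,\E(u)\sum_{i\ge0}(i+1)2^{-i}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
\textbf{Step 1.} Let $N=\Sp^2$, with any metric, and let $a$ be its area. By uniformization, $\|k\|\le2a|k|$ for $k\in\Z$. We use the argument of \cite{ABL}. For an admissible $u$, the coarea formula gives
\[
\E(u)\ge2\int_N\Ha^1(u^{-1}(y))\,dy .
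\]
For almost every $y$, the fibre $u^{-1}(y)$ is a union of oriented curves with boundary $S$. Discarding the closed curves and straightening the others, we get $M(S)\le2a\,\Ha^1(u^{-1}(y))$. Averaging over $y$ gives $M(S)\le\E(u)$. With Lemma \ref{dipole}, this proves $\Gamma_N\equiv1$.

\medskip\noindent\textbf{Step 2.} Let $N\ne\Sp^2$. A closed simply connected $3$-manifold has $H_2=0$ by Poincar\'e duality. So $\dim N\ge4$, and Section \ref{sec4} applies.

The upper bound in (ii) is Theorem \ref{thm2}. If $\min\{n,q\}\ge128$, the lower bound follows from Example \ref{ex3}, with the largest power of two $m$ such that $2m^3\le\min\{n,q\}$. Otherwise it follows from $\Gamma_N\ge1$. The lower bounds in (i) are Examples \ref{ex1} and \ref{ex2}.

\medskip\noindent\textbf{Step 3.} We prove that $\Gamma_N(3)\le2/\sqrt3$. Put $w_i=\|\sigma_i\|$, and $a_{ij}=(w_i+w_j-w_k)/2$ for $\{i,j,k\}=\{1,2,3\}$. Since the charges have sum zero, $a_{ij}\ge0$. Choose $r_i\ge0$ with $r_i+r_j=|P_i-P_j|$. The open balls $B(P_i,r_i)$ are disjoint, so Lemma \ref{star} gives
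\[
E(S)\ge\sum_iw_ir_i=\sum_{i<j}a_{ij}|P_i-P_j| .
\]
Let $x$ be the Fermat point of $P$. For each pair $i\neq j$, either $x\in\{P_i,P_j\}$ or the angle $P_ixP_j$ is at least $120^\circ$. In both cases $|P_i-x|+|P_j-x|\le\frac2{\sqrt3}|P_i-P_j|$. Hence
\[
M(S)\le\sum_iw_i|P_i-x|=\sum_{i<j}a_{ij}\big(|P_i-x|+|P_j-x|\big)\le\frac2{\sqrt3}E(S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
We use the averaged projection of Hardt and Lin \cite{HL}, arranged so that it loses nothing near a given family of spheres.

\medskip\noindent\textbf{Step 1.} Since $\dim N\ge5$, the classes $\tau_j$ are represented by disjoint smoothly embedded spheres $Y_j$. Give $Y_j$ a round metric $g_j$ of area $a_j/2$. Choose disjoint open tubular neighbourhoods $U_j$, with projections $p_j:U_j\to Y_j$, and a smooth map $\Psi:N\to N$ which is homotopic to the identity and equals $p_j$ on $U_j$.

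Triangulate $N$ so that the $Y_j$ are subcomplexes. Join them by edges, without creating loops, to form a connected subcomplex $Y$. Then $Y$ is homotopy equivalent to the wedge of the $Y_j$. Let $c_j:Y\to Y_j$ collapse each component of $Y\setminus Y_j$ to its attaching point.

The pair $(N,Y)$ is $2$-connected, because the $\tau_j$ generate $G$. So the inclusion of $N^{(2)}$ is homotopic in $N$ to a Lipschitz retraction onto $Y$. Let $Z$ be the dual skeleton of codimension $3$. Composing with the standard deformation retraction of $N\setminus Z$ onto $N^{(2)}$, we obtain a retraction $\Pi:N\setminus Z\to Y$. It is homotopic in $N$ to the inclusion, and its local Lipschitz constant is at most $C/\dist(\cdot,Z)$, measured with $h$.

Embed $N$ in a Euclidean space, with nearest point projection $\mathrm{pr}$. Let $\zeta:N\to[0,1]$ be smooth, equal to $0$ on $Y$ and to $1$ near $Z$. For $b$ in a small ball $B$ around the origin, put
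\[
\Psi_b=\mathrm{pr}\big(\Psi+(\zeta\circ\Psi)\,b\big),\qquad\Phi_{j,b}=c_j\circ\Pi\circ\Psi_b .
\]
Wherever $\Psi_b(x)$ is close to $Z$, the map $b\mapsto\Psi_b(x)$ is a submersion, uniformly in $x$. The function $\dist(\cdot,Z)^{-2}$ is integrable on $N$. So the mean over $B$ of $\dist(\Psi_b(x),Z)^{-2}$ is bounded independently of $x$. On $U_j$ we have $\Phi_{j,b}=p_j$, and $\Phi_{i,b}$ is constant for $i\ne j$.

Choose a smooth metric $g$ which induces $g_j$ on $Y_j$, satisfies $g\ge p_j^*g_j$ on $U_j$, and satisfies $g\ge\lambda h$ outside $\bigcup_jU_j$. For $\lambda$ large, every admissible $u$ satisfies
\begin{equation}\label{mean}
\frac1{|B|}\int_B\sum_j\E(\Phi_{j,b}\circ u)\,db\le\E(u).
\end{equation}
Here the energies on the left are computed with $g_j$, and the one on the right with $g$.

\medskip\noindent\textbf{Step 2.} Let $u$ be admissible and $0$-homogeneous near each $P_i$. For almost every $b$, the map $\Psi_b\circ u$ is transversal to all simplices of $Z$. Near $P$ and near infinity it has rank at most $2$, so it misses $Z$ there. It therefore meets $Z$ at finitely many points. By \eqref{mean} we can fix such a $b$ with $\sum_j\E(\Phi_{j,b}\circ u)\le\E(u)$.

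The map $\Phi_{j,b}\circ u$ takes values in a round sphere and has finitely many singularities. Their degrees form an integer datum $S_j$. On every small sphere, $\Pi\circ\Psi_b\circ u$ is homotopic in $N$ to $u$. Hence $\sum_j\tau_jS_j=S$. By the theorem of \cite{BCL}, there is an integer chain $T_j$ with $\partial T_j=S_j$ whose length, counted with multiplicity, is at most $\E(\Phi_{j,b}\circ u)/a_j$.

Let $M'$ be the value of $(M)$ for the norm on the right of \eqref{word}. The chain $\sum_j\tau_jT_j$ shows that $M'(S)\le\E(u)$. On the other hand $\|\tau_j\|\le a_j$, so $M(S)\le M'(S)$. With Lemma \ref{dipole} we obtain
\[
M'(S)\le E(S)\le M(S)\le M'(S).
\]
For a datum with two points, $(M)$ is solved by the segment between them. So the equality $M=M'$ also gives \eqref{word}.
\end{proof}

\begin{remark}
Both $E(S)$ and $M(S)$ are monotone and homogeneous in $g$. The strict inequality $E(S)<M(S)$ therefore persists on a $C^0$-open set of metrics, and in particular for some real analytic ones. The metrics of Example \ref{ex3} depend on $n$, as they must by \cite{PR,CO1}. For finite $G$, our results place $\sup_n\Gamma_N(n)$ between $c\log q$ and $C|G|$; we have not determined its order in terms of $G$.
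\end{remark}

\end{document}
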